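\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\CC}{C_{\mathrm{Ch}}}
\newcommand{\Lap}{\mathcal L}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{One Mirror Map for All Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirrored Langevin Dynamics removes a convex constraint by pushing the target through a mirror map. Hsieh, Kavis, Rolland and Cevher showed that a suitable map restores the unconstrained convergence rate, but their map is built from the target. We ask whether it can be chosen from the constraint alone, and we show that the answer depends on the regularity required of the drift. If the drift must be Lipschitz, or only \emph{uniformly continuous}, the optimal worst-case rate in dimension $d\ge3$ has exponent $1/2$. One map attains total variation error $O(t^{-1/2})$ for all smooth log-concave targets, and on some bodies no map shared by two truncated Gaussians attains a larger exponent. On a polytope with fewer than $4d$ facets, sharing a map raises the best condition number from $1$ to $\Omega(2^d/d^4)$. If the drift need only be \emph{bounded}, then every convex body has a single mirror map that gives all log-concave targets with Lipschitz potential an inverse-polynomial spectral gap. This map solves the K\"ahler--Einstein equation, and on the simplex it is the entropy.
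\end{abstract}

\section{Introduction}

A common way to sample from a distribution $e^{-V(x)}\dd x$ on a convex body $K\subset\R^d$ is to change variables so that the constraint disappears. The \textbf{Mirrored Langevin Dynamics} (MLD) of Hsieh, Kavis, Rolland and Cevher \cite{HKRC} uses the gradient of a convex function $h$ for this purpose:
\begin{equation}\label{eq:mld}
\dd Y_t=-\nabla W(Y_t)\,\dd t+\sqrt2\,\dd B_t,\qquad X_t=\nabla h^\star(Y_t),
\end{equation}
where $e^{-W}$ is the push-forward of $e^{-V}$ under $\nabla h$. By \cite[Theorem 3]{HKRC}, a strongly log-concave target admits a mirror map for which MLD is as fast as unconstrained Langevin dynamics.

That map is the optimal transport from the target to a reference measure, so it changes whenever the target does. In mirror descent, the map is chosen once for the constraint and then serves every objective. MLD behaves this way for Dirichlet posteriors and the entropic map \cite[Example 1]{HKRC}. This suggests exchanging the quantifiers in the existence theorem:
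\begin{center}
\emph{Does every convex body have one mirror map that is good for all log-concave targets?}
\end{center}

We answer this question; see Table~\ref{tab}. The usual analysis of Langevin algorithms asks for a Lipschitz drift and an isoperimetric inequality. In that sense the answer is no, already for two Gaussian targets, and the best rate available on all bodies has exponent $1/2$. The answer becomes yes when the drift is only required to be bounded. This is enough for a Metropolis-adjusted discretization to reach accuracy $\epsilon$ in a number of steps proportional to $\log(1/\epsilon)$, with a polynomial prefactor.

The negative results come from small faces of $K$. A uniformly continuous drift forces $h$ to be very convex along each of them, and many of them can be lined up beside one segment. The positive result comes from observing that the formula for the dual potential on the simplex \cite[Lemma 1]{HKRC} is an instance of the \textbf{K\"ahler--Einstein equation}, which can be solved on every convex body.

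Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:cont} treats uniformly continuous drifts and Section~\ref{sec:KE} treats bounded drifts. The longer proofs are in the appendices.

\subsection{Related Work}

\noindent\textbf{Sampling with Mirror Maps:} Most work after \cite{HKRC} studies a different process, the mirror-Langevin diffusion, whose noise is multiplied by $(\nabla^2h)^{1/2}$ \cite{ZPFP,Chewi20,AC,SWW}. Poincar\'e inequalities for that process appear in \cite{Chewi20,CKP}. They involve the metric $\nabla^2h$, whereas \eqref{eq:mld} involves the flat metric $(\nabla^2h)^2$, so they do not give a spectral gap for MLD. The push-forward construction is also used with piecewise deterministic samplers \cite{TDZ}, and changes of variables were used earlier to obtain geometric ergodicity \cite{JG}. We know of no earlier rate for \eqref{eq:mld} with a target-independent map on a general body, and of no lower bound that covers all mirror maps.

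\medskip
\noindent\textbf{Moment Measures:} The real K\"ahler--Einstein equation was solved by Wang and Zhu \cite{WZ} for Fano polytopes, by Berman and Berndtsson \cite{BB} for convex bodies, and by Cordero-Erausquin and Klartag \cite{CK} for general measures. Klartag \cite{Kl} bounded the Hessian of the solution and studied the associated diffusion. Numerical methods are developed in \cite{BR}. In generative modeling, a related potential is fitted to the target \cite{VBC}. We solve the equation only for the uniform measure and reuse the solution for other targets.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for a ball and $K^\circ$ for the polar body. The Fenchel dual of $h$ is $\psi:=h^\star$, and subscripts on $\psi$ denote derivatives. Unless stated otherwise, $c$ and $C$ are positive universal constants. A law is \emph{$M$-warm} if its density with respect to the target is at most $M$.

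\subsection{Mirror Maps and Isoperimetry}
A \textbf{mirror map} on $K$ is a closed convex function $h$ with $\inte K\subset\operatorname{dom}h\subset K$, of class $\mathcal C^3$ with $\nabla^2h\succ0$ on $\inte K$, such that $\nabla h(\inte K)=\R^d$. For a target $\mu\propto e^{-V}$ on $K$, the dual distribution $\nu=\nabla h\#\mu\propto e^{-W}$ has potential
\begin{equation}\label{eq:W}
W=V\circ\nabla\psi-\log\det\nabla^2\psi .
\end{equation}
All drifts below are continuous with at most linear growth, so \eqref{eq:mld} defines a $\nu$-reversible diffusion. Total variation errors are the same for $X_t$ and $Y_t$, since $\nabla h$ is a bijection. Our upper bounds use the following assumptions.

\begin{assumption}\label{as:K}
$K$ has barycenter $0$ and $B(0,r)\subset K\subset B(0,R)$.
\end{assumption}
\begin{assumption}\label{as:V}
$V$ is convex and $\mathcal C^2$ on $\inte K$, and $|\nabla V|\le G$.
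\end{assumption}

Define the \emph{depth} of a point and the parameter $D$ by
\[
\delta(x):=\min_{a\in K^\circ}\big(1-\ip ax\big),\qquad D:=d+V(0)-\inf V\le d+GR .
\]
Then $1-\delta$ is the gauge of $K$, and $B(x,r\delta(x))\subset K$.

The Poincar\'e constant $\CP(\nu)$ and the Cheeger constant $\CC(\nu)$ are the best constants in
\[
\Var_\nu f\le\CP\int|\nabla f|^2\dd\nu,\qquad \inf_{b\in\R}\int|f-b|\,\dd\nu\le\CC\int|\nabla f|\,\dd\nu
\]
over bounded locally Lipschitz $f$. The spectral gap of MLD is $1/\CP(\nu)$, and Cheeger's inequality gives $\CP\le4\CC^2$. Multiplying $h$ by a constant only rescales time. The scale-free measures of cost are $L\,\CP$ for an $L$-Lipschitz drift and $B^2\CP$ for a drift bounded by $B$.

\section{Mirror Maps with Uniformly Continuous Drift}\label{sec:cont}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Map depends on & Drift & Worst-case guarantee & Source\\\hline\hline
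the target & $L$-Lipschitz & $L\,\CP=1$ (Gaussian dual) & \cite[Appendix C]{HKRC}\\\hline\hline
the body & Lipschitz & $\TV=O(t^{-1/2})$ & Theorem \ref{thm:up}\\\hline
the body & uniformly continuous & no exponent above $1/2$ & Theorem \ref{thm:low}\\\hline
a polytope, $<4d$ facets & $L$-Lipschitz & $L\,\CP\ge c\,2^d/d^4$ & Theorem \ref{thm:poly}\\\hline
the body & bounded by $B$ & $B^2\CP\le\mathrm{poly}(d,GR,R/r)$ & Theorem \ref{thm:KE}\\\hline
\end{tabular}
\caption{Convergence of MLD on a convex body.}\label{tab}
\end{table}

\subsection{Motivation and an Upper Bound}
Once $h$ is fixed, the potential \eqref{eq:W} is in general not convex, so isoperimetry has to be imported from the primal space. Since $\nabla^2h$ blows up at $\partial K$, we need an inequality that discounts gradients near the boundary. The following is a log-concave version of an inequality of Boas and Straube \cite{BS}.

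\begin{lemma}[Isoperimetry weighted by depth]\label{lem:iso}
Under \textbf{Assumptions \ref{as:K}} and \textbf{\ref{as:V}}, every bounded locally Lipschitz $f$ on $\inte K$ satisfies
\[
\inf_b\int|f-b|\,\dd\mu\le3DR\int\delta\,|\nabla f|\,\dd\mu .
\]
\end{lemma}
\begin{proof}
We have $\ip x{\nabla\delta}=\delta-1$ almost everywhere, and $\ip x{\nabla V}\ge V(x)-V(0)\ge d-D$. Hence $\dv(\delta e^{-V}x)\le((D+1)\delta-1)e^{-V}$. The field $\delta e^{-V}x$ vanishes on $\partial K$, so integration by parts against $|f-b|$ gives
\[
\int|f-b|\,\dd\mu\le(D+1)\int|f-b|\,\delta\,\dd\mu+R\int\delta\,|\nabla f|\,\dd\mu .
\]
The measure $\delta\,\dd\mu$ is log-concave on a set of diameter at most $2R$, so its Cheeger constant is at most $R$ \cite{DF}. Minimize over $b$ and use $D+2\le3D$.
\end{proof}

An explicit map with smooth duals is the \emph{entropic barrier} \cite{BE}, defined by $\psi(y)=\log\int_Ke^{\ip xy}\dd x$.

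\begin{theorem}[A Lipschitz drift on every body]\label{thm:up}
Let \textbf{Assumptions \ref{as:K}} and \textbf{\ref{as:V}} hold, let $\nabla^2V\preceq L_VI$, and let $h$ be the entropic barrier. Then $\nabla W$ is Lipschitz with constant $L_VR^4+2GR^3+8dR^2$. From any $M$-warm start, MLD satisfies
\[
\TV(X_t,\mu)\le\frac{CMd^2D^2R}{r^2\sqrt t}.
\]
\end{theorem}
\begin{proof}See \textbf{Appendix \ref{app:up}}.\end{proof}

\subsection{Lower Bounds from Two Gaussians}
We now show that no choice of map improves the exponent. Let $\mu_0,\mu_1$ be the targets on $K$ with
\[
V_0(x)=\tfrac12|x|^2,\qquad V_1(x)=\tfrac12|x-e_1|^2,
\]
and let $\nu_i\propto e^{-W_i}$ be their duals under a common map $h$. The bodies in this subsection are not centered, which is immaterial. Each target alone has a mirror map with standard Gaussian dual. For a common map, the Jacobian term in \eqref{eq:W} cancels in the difference of the drifts:
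\begin{equation}\label{eq:diff}
\partial_1W_0-\partial_1W_1=\psi_{11}.
\end{equation}
So regularity of both drifts is a condition on the map. The next lemma describes its effect on the boundary. For a face $F$ of $K$, put $h_F(\tau):=\min\{h(x):x\in F,\ x_1=\tau\}$.

\begin{lemma}[Many small faces beside one segment]\label{lem:faces}
Let $\psi_{11}$ have a nondecreasing modulus of continuity $\omega$, and put $m(a):=\inf_{s>0}\{a/s+\omega(s)\}$. Let $N$ be a multiple of $4$, and let $g:[0,1]\to\R$ be convex with oscillation at most $\Lambda$. Suppose that, for each $0\le j<N$, some exposed face $F_j$ projects onto the interval $J_j=[j/N,(j+1)/N]$ of the first axis, and $|h_{F_j}-g|\le\Lambda/N^2$ on the middle half of $J_j$. Then
\[
128\,\Lambda\,m(1/N)\ge1 .
\]
\end{lemma}
\begin{proof}See \textbf{Appendix \ref{app:faces}}.\end{proof}

Since $m(a)\to0$ as $a\to0$, the hypothesis cannot hold for large $N$ and bounded $\Lambda$. On suitable bodies, however, light tails of the dual make $h$ continuous enough that it does hold.

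\begin{theorem}[The exponent $1/2$ is optimal]\label{thm:low}
For every $d\ge3$ there is a convex body in $\R^d$ with the following property. If $h$ is any mirror map for which $\nabla W_0$ and $\nabla W_1$ are uniformly continuous, then for $i=0,1$:
\begin{enumerate}
\item $\int|y|^p\,\dd\nu_i=\infty$ for every $p>1$. In particular, $\CP(\nu_i)=\infty$.
\item If $X_0$ is uniform on a closed ball in the interior of the body, then MLD for $\mu_i$ satisfies $\limsup_{t\to\infty}t^\alpha\,\TV(X_t,\mu_i)=\infty$ for every $\alpha>1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}See \textbf{Appendix \ref{app:low}}.\end{proof}

This body has infinitely many facets. A linear number already forces an exponential cost.

\begin{theorem}[An exponential cost on a polytope]\label{thm:poly}
For every $d\ge4$ there is a polytope with $B(\frac12e_d,\frac14)\subset K\subset[-2,2]^d$, given by $4d-2$ inequalities with $O(d)$-bit coefficients, with the following property. If $h$ is any mirror map for which $\nabla W_0$ and $\nabla W_1$ are $L$-Lipschitz, then
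\[
L\,\CP(\nu_i)\ge c\,2^d/d^4,\qquad i=0,1.
\]
\end{theorem}
\begin{proof}See \textbf{Appendix \ref{app:poly}}.\end{proof}

\begin{remark}
Both obstructions come from thin layers near $\partial K$ and concern high accuracy. They do not exclude a cost polynomial in $d$ and $1/\epsilon$, and the rate in \textbf{Theorem \ref{thm:low}} refers to a map that is not retuned as $\epsilon$ decreases.
\end{remark}

\section{A Universal Mirror Map with Bounded Drift}\label{sec:KE}

For the entropic map on the simplex, \cite[Lemma 1]{HKRC} evaluates the Jacobian term in \eqref{eq:W} as $(d+1)\psi(y)-\sum_iy_i$. After centering the simplex, multiplying $h$ by $d+1$ and adding a constant, this identity reads
\begin{equation}\label{eq:KE}
\det\nabla^2\psi=e^{-\psi},\qquad\nabla\psi(\R^d)=\inte K .
\end{equation}
For every convex body with barycenter $0$, equation \eqref{eq:KE} has a smooth convex solution, unique up to translation, and $\nabla\psi$ is a diffeomorphism onto $\inte K$ \cite[Theorem 1.1]{BB}. We call $h=\psi^\star$ the \textbf{K\"ahler--Einstein mirror map}. With $x=\nabla\psi(y)$, every target then has
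\begin{equation}\label{eq:KEW}
W(y)=V(x)+\psi(y),\qquad\nabla W(y)=x+\nabla^2\psi(y)\nabla V(x).
\end{equation}
No third derivatives of the map appear in the drift.

\begin{example}[Simplex and cube]
\emph{If $K$ is a centered simplex or cube with facet functions $\ell_j=1-\ip{a_j}x$, then $h=\sum_j\ell_j\log\ell_j$ up to an affine function. These are multiples of the maps used for those bodies in \cite{HKRC}.}
\end{example}

To apply \textbf{Lemma \ref{lem:iso}} we need $\nabla^2h=O(1/\delta)$. On a simple polytope this follows from the boundary regularity in \cite{Le}, with a constant depending on the polytope. We need a constant polynomial in $d$, so we include a proof.

\begin{lemma}\label{lem:KE}
Under \textbf{Assumption \ref{as:K}}, the K\"ahler--Einstein mirror map satisfies
\[
\frac1{R^2}\,I\preceq\nabla^2h(x)\preceq\frac{Cd^3}{r^2\,\delta(x)}\,I .
\]
\end{lemma}
\begin{proof}See \textbf{Appendix \ref{app:KE}}.\end{proof}

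\begin{algorithm}[t]
\caption{Metropolis-adjusted K\"ahler--Einstein MLD}\label{alg}
\begin{algorithmic}[1]
\Require The solution $\psi$ of \eqref{eq:KE}, a potential $V$, a step-size $\beta$, and $y^0=\nabla h(x^0)$
\For{$t=0,\dots,T-1$}
\State Draw $y'$ from $q(y^t,\cdot)=\mathcal N\big(y^t-\beta\nabla W(y^t),\,2\beta I\big)$, with $W$ as in \eqref{eq:KEW}.
\State With probability $\frac12\min\Big\{1,\frac{e^{-W(y')}q(y',y^t)}{e^{-W(y^t)}q(y^t,y')}\Big\}$ set $y^{t+1}=y'$. Otherwise set $y^{t+1}=y^t$.
\EndFor
\State\Return $x^T=\nabla\psi(y^T)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[One mirror map for all targets]\label{thm:KE}
Let $K$ satisfy \textbf{Assumption \ref{as:K}}, and let $h$ be its K\"ahler--Einstein mirror map. For every $V$ satisfying \textbf{Assumption \ref{as:V}},
\[
|\nabla W|\le B:=R(1+GR),\qquad\CC(\nu)\le\frac{Cd^3DR}{r^2}.
\]
Hence MLD has spectral gap at least $c\,r^4/(d^6D^2R^2)$. With $\beta=(1000\,dB^2)^{-1}$ and an $M$-warm start, \textbf{Algorithm \ref{alg}} gives $\TV(x^T,\mu)\le\epsilon$ as soon as
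\[
T\ge Cd^7D^2(1+GR)^2(R/r)^4\log(M/\epsilon).
\]
The uniform distribution on $K$ is such a start, with $\log M\le2GR$.
\end{theorem}
\begin{proof}See \textbf{Appendix \ref{app:main}}.\end{proof}

By \textbf{Theorem \ref{thm:low}}, the bounded drift here cannot in general be made uniformly continuous, for this or any other map. On the polytope of \textbf{Theorem \ref{thm:poly}}, the two Gaussians share a map with $B^2\CP=\mathrm{poly}(d)$, while every shared map has exponentially large $L\,\CP$.

\begin{remark}
Like \cite[Theorem 3]{HKRC}, \textbf{Theorem \ref{thm:KE}} counts iterations given the map. It does not say how to solve \eqref{eq:KE}, which has to be done once per body. The exponents are not optimized, and we claim no speed-up over other constrained samplers. We do not know whether the dependence of the gap on $V$ can be removed.
\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

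\subsection{Smoothness}
Let $X$ have density proportional to $e^{\ip xy}$ on $K$. For a unit vector $u$, put $Z=X-\E X$ and $\zeta=\ip uZ$, so that $|\zeta|\le2R$. The matrix $H=\nabla^2\psi(y)=\E ZZ^\top\preceq R^2I$ has derivatives
\[
\partial_uH=\E[\zeta ZZ^\top],\qquad\partial_u^2H=\E[\zeta^2ZZ^\top]-\E[\zeta^2]H-2Huu^\top H .
\]
Therefore $\pm\partial_uH\preceq2RH$ and $\pm\partial_u^2H\preceq4R^2H$. It follows that
\begin{align*}
|\partial_u^2\log\det H|&=\big|\tr(H^{-1}\partial_u^2H)-\tr\big((H^{-1}\partial_uH)^2\big)\big|\le8dR^2,\\
|\partial_u^2(V\circ\nabla\psi)|&=\big|\ip{Hu}{\nabla^2V\,Hu}+\ip{\nabla V}{(\partial_uH)u}\big|\le L_VR^4+2GR^3 .
\end{align*}

\subsection{Convergence}
The entropic barrier is $d$-self-concordant \cite{Ch}. For such a barrier, $\ip v{\nabla^2h(x)v}\le(d+2\sqrt d)^2$ whenever $x\pm v\in K$ \cite[Theorem 4.2.5]{Ne}. Thus $\nabla^2h\preceq9d^2(r\delta)^{-2}I$.

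Fix $s\in(0,1)$. On $(1-s)K$ we have $\delta\ge s$, and the depth function of $(1-s)K$ is at most $\delta$. Apply \textbf{Lemma \ref{lem:iso}} on $(1-s)K$ to $f\circ\nabla h$. It shows that $\nu$ conditioned on $\nabla h((1-s)K)$ has Cheeger constant at most $A/s$, where $A=27d^2DR/r^2$. Also $V((1-s)x)\le V(x)+s(D-d)$, so
\[
\mu((1-s)K)\ge(1-s)^de^{-s(D-d)}\ge1-Ds .
\]
For $0\le f\le1$ we obtain the weak Poincar\'e inequality
\[
\Var_\nu f\le\frac{4A^2}{s^2}\int|\nabla f|^2\dd\nu+Ds .
\]
We conclude as in \cite{RW}. Let $Q_t$ be the semigroup of $Y_t$ and $v(t)=\Var_\nu Q_tf$. The choice $s=v/(2D)$ gives $v'\le-v^3/(16A^2D^2)$, hence $v(t)\le AD\sqrt{8/t}$. If the initial density is $f_0\le M$, then every Borel set $E$ satisfies
\[
|\mathbb P(Y_t\in E)-\nu(E)|=|\mathrm{Cov}_\nu(Q_{t/2}f_0,Q_{t/2}1_E)|\le4MAD/\sqrt t .\qquad\square
\]

\section{Proof of Lemma \ref{lem:faces}}\label{app:faces}

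Put $a=1/N$. Write $F=F_j$ as the zero set in $K$ of an affine function $\ell(x)=\sigma-\ip nx$ that is nonnegative on $K$. Define
\[
f_\lambda(t)=\psi(te_1+\lambda n)-\lambda\sigma=\max_{x\in K}\{tx_1-\lambda\ell(x)-h(x)\}.
\]
The maximizer is $x_{\lambda,t}=\nabla\psi(te_1+\lambda n)$, and $f_\lambda'(t)$ is its first coordinate. Comparison with a point of $F$ where $h$ is finite gives $\lambda\ell(x_{\lambda,t})=O(1+|t|)$. So $x_{\lambda,t}$ approaches $F$ as $\lambda\to\infty$, locally uniformly in $t$. Since $h$ is closed, $f_\lambda$ decreases to $h_F^\star$.

The function $f_\lambda''$ has modulus $\omega$, and $F$ has width $a$ in the first coordinate. Hence, for each $s>0$ and locally uniformly in $t$,
\[
f_\lambda''(t)\le\frac{f_\lambda'(t+s)-f_\lambda'(t)}s+\omega(s)\le\frac{a+o(1)}s+\omega(s).
\]
Thus $h_F^\star$ has an $m(a)$-Lipschitz derivative, and the closed convex function $h_F$ is $1/m(a)$-strongly convex.

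Let $c_j$ be the midpoint of $J_j$ and $\Delta_j=g(c_j+\frac a4)+g(c_j-\frac a4)-2g(c_j)$. By the above and the convexity of $g$,
\[
\frac{a^2}{16\,m(a)}-4\Lambda a^2\le\Delta_j\le\frac a4\Big(g'(c_j+\tfrac a4)-g'(c_j-\tfrac a4)\Big),
\]
where $g'$ is the right derivative. Sum over the $N/2$ intervals in $[\frac14,\frac34]$. There $g'$ is monotone and $|g'|\le4\Lambda$, so the right-hand sides add up to at most $2a\Lambda$. This gives $1/(16\,m(a))\le8\Lambda$. \hfill$\square$

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

\subsection{The Body}
Write $x=(u,s)$ with $u=(x_1,z)$, $z\in\R^{d-2}$ and $s\in\R$. For $k\ge2$ let $\eta_k=16^{-k}$ and $\varepsilon_k=2^{-k^2}$. Let $q_k$ be the piecewise linear interpolant of $x_1^2/9$ with knots $2^{-k}\mathbb Z$, so that $0\le q_k\le1$ on $[-3,3]$. Define
\begin{gather*}
\varphi_k(u)=\varepsilon_k\big(\|z\|_\infty-2\eta_k+\eta_kq_k(x_1)\big),\qquad\varphi=\max\{0,\sup_k\varphi_k\},\\
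K=\{(u,s)\in[-3,3]^{d-1}\times[0,1]:s\ge\varphi(u)\}.
\end{gather*}
We always have $\varphi_k\le\varepsilon_k\|z\|_\infty$. Moreover, $\varphi_k\le0$ if $\|z\|_\infty\le\eta_k$, and $\varphi_k\ge\varepsilon_k\|z\|_\infty/3$ if $\|z\|_\infty\ge3\eta_k$. For $k\ge3$ it follows that:
\begin{enumerate}
\item[(a)] $\varphi<\varepsilon_k$ where $\|z\|_\infty\le\eta_k$;
\item[(b)] $\varphi=\varphi_k$ where $3\eta_k\le\|z\|_\infty\le16\eta_k$;
\item[(c)] $\varphi\ge\varphi_{k-1}>\varphi_k$ where $\|z\|_\infty\ge48\eta_k$.
\end{enumerate}
Let $N=2^k$ and $0\le j<N$. Let $A_{kj}\le\varphi_k$ be the affine function obtained from $\varphi_k$ by replacing $\|z\|_\infty$ with $z_1$, and $q_k$ with its affine piece over $J_j$. Then $F_{kj}=K\cap\{s=A_{kj}(u)\}$ is an exposed face. On it $A_{kj}=\varphi_k=\varphi$, so by (c) its points satisfy
\begin{equation}\label{eq:face}
x_1\in J_j,\qquad\|z\|_\infty\le48\eta_k,\qquad s\le\varepsilon_k .
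\end{equation}
By (b), it contains the graph of $A_{kj}$ over the box $Q_{kj}=J_j\times[3\eta_k,5\eta_k]\times[-\eta_k,\eta_k]^{d-3}$.

\subsection{Moments}
The density of $\mu_i$ is bounded below on $K$. So if the first claim fails, then $\int_K|\nabla h|^p\dd x<\infty$ for some $p>1$. Put $\gamma=1-1/p$. In this subsection constants may depend on $d$, $p$ and $h$.

We use two facts. First, let $\varphi\le s_1\le s_2\le1$ be functions on a set $E\subset(-3,3)^{d-1}$ with $s_2-s_1\le s$. Integration along vertical segments and H\"older's inequality give
\begin{equation}\label{eq:vert}
\int_E|h(u,s_2(u))-h(u,s_1(u))|\,\dd u\le Cs^\gamma .
\end{equation}
This includes boundary values, because a closed convex function is continuous along segments leaving the interior of its domain. Second, a convex function $f$ on $B(u,\rho)\subset\R^{d-1}$ satisfies \cite[Section 6.3]{EG}
\begin{equation}\label{eq:cvx}
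|f(u)|+\rho|\nabla f(u)|\le C\rho^{1-d}\int_{B(u,\rho)}|f| .
\end{equation}

\medskip\noindent\textbf{Horizontal slices.}
For small $s>0$, let $w(s)=\eta_k$ for the least $k$ with $\varepsilon_k\le s$. Then $w(s)=s^{o(1)}$ as $s\to0$. Put $Z_s=[-2,2]\times[-w(s),w(s)]^{d-2}$. By (a), $Z_s\times[s,\frac12]\subset\inte K$.

The function $h(\cdot,\frac12)$ is bounded on $[-2,2]^{d-1}$, so \eqref{eq:vert} gives $\int_{Z_s}|h(\cdot,s)|\le C$. By \eqref{eq:cvx},
\begin{equation}\label{eq:lip}
h(\cdot,s)\text{ is }s^{-o(1)}\text{-Lipschitz on }\tfrac34Z_s .
\end{equation}
For $u\in\frac12Z_s$, apply \eqref{eq:cvx} to $f=h(\cdot,2s)-h(u,s)$ with $\rho=s^{\gamma/d}$. By \eqref{eq:vert} and \eqref{eq:lip}, for all small $s$,
\begin{equation}\label{eq:dyad}
|h(u,2s)-h(u,s)|\le C\big(s^\gamma\rho^{1-d}+s^{-o(1)}\rho\big)\le s^{\gamma/(2d)} .
\end{equation}
Summing over dyadic heights yields a finite $\Lambda\ge1$ such that $|h(\tau,0,2^{-i})|\le\Lambda/2$ for all $\tau\in[0,1]$ and $i\ge1$.

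\medskip\noindent\textbf{Comparison with the faces.}
Fix an integer $P\ge2d/\gamma$. Put $s_k=\eta_k^P$ and $g_k(\tau)=h(\tau,0,s_k)$. For large $k$ we have $\varepsilon_k\le s_k$ and $48\eta_k\le w(s_k)/2$.

Let $(u,s)\in F_{kj}$. Convexity on the vertical line through $u$, together with \eqref{eq:face}, \eqref{eq:dyad} and \eqref{eq:lip}, gives
\[
h(u,s)\ge h(u,s_k)-|h(u,2s_k)-h(u,s_k)|\ge g_k(x_1)-\eta_k^{1-o(1)} .
\]
For the reverse bound, let $\tau$ lie in the middle half of $J_j$. The ball of radius $\eta_k$ about $u_0=(\tau,4\eta_k,0,\dots,0)$ lies in $Q_{kj}$. Apply Jensen's inequality on this ball to the convex function $u\mapsto h(u,A_{kj}(u))$, and then use \eqref{eq:vert} and \eqref{eq:lip}:
\[
h_{F_{kj}}(\tau)\le h(u_0,A_{kj}(u_0))\le g_k(\tau)+\eta_k^{1-o(1)}+Cs_k^\gamma\eta_k^{1-d}\le g_k(\tau)+\eta_k^{1-o(1)} .
\]
These errors are uniform in $j$, and $\eta_k=N^{-4}$. So \textbf{Lemma \ref{lem:faces}} applies for all large $k$ and gives $128\,\Lambda\,m(2^{-k})\ge1$. But $\psi_{11}$ is uniformly continuous by \eqref{eq:diff}, so $m(2^{-k})\to0$. This contradiction shows that all moments of order $p>1$ are infinite. A finite Poincar\'e constant would imply a finite second moment, so $\CP(\nu_i)=\infty$.

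\subsection{Total Variation}
The law of $Y_0$ is $M$-warm for some $M$ and is supported in some ball $B(0,\rho_0)$. Let $Q_t$ be the semigroup of $Y_t$. The Davies--Gaffney bound for reversible diffusions \cite{Da} states that $\int_{E'}Q_t1_E\,\dd\nu_i\le e^{-\mathrm{dist}(E,E')^2/(4t)}$. Hence
\[
\nu_i(|y|>\rho_0+\rho)\le\TV(X_t,\mu_i)+Me^{-\rho^2/(4t)} .
\]
Suppose that $\TV(X_t,\mu_i)=O(t^{-\alpha})$ with $\alpha>1/2$. Take $t=\rho^\theta$ with $1/\alpha<\theta<2$. The tail is then $O(\rho^{-\alpha\theta})$ with $\alpha\theta>1$, which contradicts the first claim. \hfill$\square$

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

\subsection{The Polytope}
Put $k=d-2$, $N=2^k$ and $\eta=32^{-k}$. Let $K$ consist of the points $(x_1,z,s)\in[-2,2]^{d-1}\times[0,1]$ with
\[
-s\le z_i\le\eta+s\quad(1\le i\le k),\qquad-s\le\eta x_1-\sum_{i=1}^k2^{-i}z_i\le\frac\eta N+s .
\]
The linear forms in $(x_1,z)$ have norm at most $1$, so $K\supset B(\frac12e_d,\frac14)$. Also $K$ contains the segment $\{(\tau,0,\eta):0\le\tau\le1\}$.

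The facet $s=0$ is a parallelepiped. For each $b\in\{0,1\}^k$ it has the edge
\[
F_j=J_j\times\{\eta b\}\times\{0\},\qquad j=N\sum_i2^{-i}b_i .
\]
Every $0\le j<N$ occurs. Each point of $F_j$ lies within $\eta\sqrt{k+1}\le N^{-4}$ of the point of the segment with the same first coordinate.

\subsection{A Spectral Gap Makes $h$ H\"older Continuous}
We may assume $\kappa:=\CP(\nu_i)<\infty$. Subtracting a linear function from $h$, we may also assume that $\nu_i$ is centered. Then $\int|y|\,\dd\nu_i\le\sqrt{d\kappa}$, and exponential concentration \cite{BL} gives
\[
\nu_i\big(|y|\ge\sqrt{d\kappa}+t\sqrt\kappa\big)\le3e^{-t}.
\]
Let $B(x,\rho)\subset K$ with $\rho\le1$, and let $y=\nabla h(x)\ne0$. For $x'$ in the ball of radius $\rho/4$ about $x+\rho y/(2|y|)$, monotonicity gives
\[
\ip{\nabla h(x')}{x'-x}\ge\ip y{x'-x}\ge\rho|y|/4,
\]
and so $|\nabla h(x')|\ge|y|/3$. The density of $\mu_i$ is at least $e^{-Cd}$, so this ball has mass at least $(c\rho/\sqrt d)^d$. Comparison with the tail bound yields
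\[
|\nabla h(x)|\le Cd\sqrt\kappa\,\log(2d/\rho)\le Cd^{3/2}\sqrt{\kappa/\rho}.
\]
Now let $x,x'\in K$ with $|x-x'|\le\theta\le1$. Move both points a fraction $\theta$ of the way to $\frac12e_d$, and join the two resulting points by a segment. After a fraction $t$ of the way, the distance to $\partial K$ is at least $t/4$. Integrating the gradient bound along the three segments, and using $\operatorname{diam}K\le4\sqrt d$, gives
\[
|h(x)-h(x')|\le\Lambda\sqrt\theta,\qquad\Lambda=Cd^2\sqrt\kappa .
\]
So the hypotheses of \textbf{Lemma \ref{lem:faces}} hold with $g(\tau)=h(\tau,0,\eta)$. By \eqref{eq:diff} we may take $\omega(s)=2Ls$, for which $m(a)=\sqrt{8La}$. The lemma gives $Cd^2\sqrt{\kappa L/N}\ge1$, which is the claim. \hfill$\square$

\section{Proof of Lemma \ref{lem:KE}}\label{app:KE}

We identify $y\in\R^d$ with $x=\nabla\psi(y)$, write $H=\nabla^2\psi=(\nabla^2h)^{-1}$, and sum over repeated indices. With $(\psi^{ij})=H^{-1}$, define as in \cite{Kl}
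\[
\Lap f=\psi^{ij}\partial_{y_i}\partial_{y_j}f=\dv_x(H\nabla_xf),\qquad\Gamma(f,\tilde f)=\psi^{ij}\,\partial_{y_i}f\,\partial_{y_j}\tilde f=\ip{\nabla_xf}{H\nabla_x\tilde f},
\]
and $\Gamma(f)=\Gamma(f,f)$.

\subsection{The Lower Bound}
We claim that
\begin{equation}\label{eq:mp}
\psi_{aa}\le1-\ip a{\nabla\psi}\qquad\text{for all }a\in K^\circ .
\end{equation}
It suffices to treat nonzero $a\in\inte K^\circ$, for which $\ell=1-\psi_a$ is bounded away from $0$ and $\infty$. Differentiating $\log\det\nabla^2\psi=-\psi$ once and twice along $a$ gives
\[
\Lap\psi_a=-\psi_a,\qquad\Lap\psi_{aa}=\psi^{ij}\psi^{kl}\psi_{ika}\psi_{jla}-\psi_{aa}\ge\frac{\Gamma(\psi_{aa})}{\psi_{aa}}-\psi_{aa},
\]
where the last step is Cauchy--Schwarz. Thus $\Lap\log\psi_{aa}\ge-1$. We also have $\Lap\ell=1-\ell$, $\Gamma(\ell)=\psi_{aa}$ and $\Lap\psi=d$. For $\Pi=\psi_{aa}/\ell$ and $\varepsilon>0$, these identities give
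\[
\Lap(\log\Pi-\varepsilon\psi)\ge\frac{\Pi-1}\ell-\varepsilon d .
\]
The Hessian $\nabla^2\psi$ is bounded \cite[Theorem 1.1]{Kl}, and $\psi\to\infty$ at infinity. So $\log\Pi-\varepsilon\psi$ attains its maximum, and there $\Pi\le1+\varepsilon d\sup\ell$. Letting $\varepsilon\to0$ proves \eqref{eq:mp}. Averaging \eqref{eq:mp} over $a=\pm n/R$ for a unit vector $n$ gives $H\preceq R^2I$.

\subsection{Reduction to a Compact Orbifold}
For the upper bound, we write a derivative of $h$ as the heat potential of a measure on $\partial K$ and estimate it one time scale at a time.

We may assume that $K=\{x:\ell_j(x)\ge0\text{ for all }j\}$, with $\ell_j=1-\ip{a_j}x$, is a simple rational polytope with barycenter $0$. Indeed, such polytopes approximate any centered body. The suitably normalized solutions $\psi$ then converge pointwise \cite[Proposition 2.1]{Kl}. Their conjugates converge locally uniformly in $\inte K$, and upper bounds on the Hessian pass to the limit.

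For such a polytope we use the following result of \cite{WZ,SZ}, in the form given in \cite[Corollary 1.5, Theorem 1.6, Sections 2.3 and 3.1]{Le}. The function $h-\sum_j\ell_j\log\ell_j$ is smooth on $K$. For a suitable $d$-torus $\mathbb T$, the metric
\[
\psi_{ij}\,(\dd y_i\,\dd y_j+\dd\theta_i\,\dd\theta_j)\qquad\text{on }\R^d\times\mathbb T
\]
extends to a compact Riemannian orbifold of dimension $2d$ with constant Ricci curvature, equal to $\frac12$ in this normalization. Its smooth $\mathbb T$-invariant functions are the smooth functions of $x\in K$. On them the Laplacian is $\Lap$, and the volume is a multiple of $\dd x$.

Let $P_t=e^{t\Lap}$, with kernel $p_t(x,\xi)$ relative to Lebesgue measure on $K$. This is the $\mathbb T$-average of the orbifold heat kernel, so it is symmetric, positive and smooth on $K\times K$. The Li--Yau inequality \cite{LY}, in either variable, and the reverse Poincar\'e inequality \cite[Theorem 4.7.2]{BGL} read
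\begin{equation}\label{eq:LY}
\frac{\Gamma(p_t)}{p_t}\le\partial_tp_t+\frac dt\,p_t,\qquad\Gamma(P_tf)\le\frac{\|f\|_\infty^2}{2(e^t-1)} .
\end{equation}
Their proofs use only Bochner's formula and the maximum principle, and so apply on compact orbifolds.

Fix $v$ with $|v|=r$ and put $u=\partial_vh$, so that $\Gamma(u)=\ip v{\nabla^2h\,v}$. With $n$ the outer normal of $\partial K$, define
\[
b_t(x)=\int_{\partial K}p_t(x,\xi)\ip vn\,\dd A(\xi),\qquad S_t(x)=\int_{\partial K}p_t(x,\xi)\ip\xi n\,\dd A(\xi).
\]
Since $\pm v\in K$, we have $|\ip vn|\le\ip\xi n$, and so $|b_t|\le S_t$. Integration by parts in $\xi$ gives
\[
\partial_tP_tu=-\int_K\Gamma(u,p_t)\,\dd\xi=-\int_K\partial_vp_t\,\dd\xi=-b_t .
\]
The first step has no boundary term: $u=O(\log(2/\delta))$, and $|Ha_j|=O(\sqrt{\ell_j})$ by \eqref{eq:mp}. Hence, in $L^2(K)$,
\begin{equation}\label{eq:blocks}
u=\text{constant}+\sum_{\tau\in2^{\mathbb Z}}U_\tau,\qquad U_\tau:=\int_{2\tau}^{4\tau}b_t\,\dd t=P_\tau\int_\tau^{3\tau}b_t\,\dd t .
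\end{equation}

\subsection{The Heat Kernel on the Boundary}
The torus orbit over $y$ has volume proportional to $(\det H)^{1/2}=e^{-\psi/2}$. So, for an invariant function $f$, the trace of its Riemannian Hessian over the $d$ orbit directions is $-\frac12\Gamma(\psi,f)=-\frac12\ip x{\nabla_xf}$. Therefore
\[
|\operatorname{Hess}f|^2\ge\frac{\ip x{\nabla_xf}^2}{4d}.
\]
Fix $x$, write $p_t=p_t(x,\cdot)$, and put
\[
I(t)=\int_K\frac{\Gamma(p_t)}{p_t}\,\dd\xi,\qquad J(t)=\int_K\ip\xi{\nabla\log p_t}^2p_t\,\dd\xi .
\]
Bochner's formula gives $-I'\ge2\int|\operatorname{Hess}\log p_t|^2p_t\ge J/(2d)$, and \eqref{eq:LY} gives $I(t)\le d/t$. So $\int_\tau^\infty J\le2d^2/\tau$, and by Cauchy--Schwarz
\begin{equation}\label{eq:J}
\int_\tau^{3\tau}\sqrt{J(t)}\,\dd t\le2d\qquad\text{for all }\tau>0 .
\end{equation}
By the divergence theorem, $S_t=\int_K\dv(p_t\,\xi)\,\dd\xi\le d+\sqrt{J(t)}$. Thus $\int_\tau^{3\tau}S_t\,\dd t\le2d(1+\tau)$, uniformly in $x$. By \eqref{eq:LY} and \eqref{eq:blocks},
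\begin{equation}\label{eq:large}
\sqrt{\Gamma(U_\tau)}\le\frac{2d(1+\tau)}{\sqrt{2(e^\tau-1)}} .
\end{equation}

\subsection{Short Times}
Fix $x\in\inte K$, and put $\delta_0=\delta(x)$ and $\tau_0=\delta_0/(96d)$. We improve \eqref{eq:large} at $x$ for $\tau\le\tau_0$, using that little heat has reached the boundary by then.

Let $\Phi=\min\{\sqrt{\delta_0},(2\sqrt{\delta_0}-2\sqrt\delta)_+\}$. Then $\Phi(x)=0$, and $\Gamma(\Phi)\le1$ almost everywhere by \eqref{eq:mp}. For $\lambda>0$ put $E(t)=\int e^{\lambda\Phi}p_t\,\dd\xi$. By Cauchy--Schwarz and \eqref{eq:LY},
\[
E'=-\lambda\int e^{\lambda\Phi}\,\Gamma(\Phi,p_t)\,\dd\xi\le\lambda\sqrt{E\,\big(E'+\tfrac dtE\big)} .
\]
Hence $E'/E\le\lambda^2+\lambda\sqrt{d/t}$, and $\log E(t)\le\lambda^2t+2\lambda\sqrt{td}$. Markov's inequality with $\lambda=\sqrt{\delta_0}/(4t)$ gives
\[
\int_{\{\delta\le\delta_0/4\}}p_t\,\dd\xi\le e^{-\delta_0/(16t)}\qquad\text{for }t\le\frac{\delta_0}{16d}.
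\]
For $\tau\le\tau_0$ and $t\in[2\tau,6\tau]$, the right-hand side is at most $\bar q:=e^{-d\tau_0/\tau}$.

Let $\chi=(1-4\delta/\delta_0)_+$. It equals $1$ on $\partial K$ and satisfies $\ip\xi{\nabla\chi}\le4/\delta_0$. For the same $t$,
\[
S_t=\int_K\dv(\chi\,p_t\,\xi)\,\dd\xi\le(d+4/\delta_0)\,\bar q+\sqrt{\bar q\,J(t)} .
\]
Since $4\tau(d+4/\delta_0)\le1$, inequality \eqref{eq:J} gives
\[
\Sigma:=\int_{2\tau}^{6\tau}S_t\,\dd t\le3d\sqrt{\bar q}\le6\tau/\tau_0 .
\]
Next, \eqref{eq:LY} in the variable $x$ and Cauchy--Schwarz give $\Gamma(b_t)\le S_t\,(\partial_tS_t+\frac dtS_t)$, and the last factor is nonnegative. Multiply that factor by the cutoff that equals $1$ on $[2\tau,4\tau]$ and decreases linearly to $0$ at $6\tau$, and integrate by parts. This gives
\[
\int_{2\tau}^{4\tau}\Big(\partial_tS_t+\frac dtS_t\Big)\dd t\le\frac{d+1}{2\tau}\,\Sigma .
\]
By Cauchy--Schwarz in $t$,
\begin{equation}\label{eq:small}
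\sqrt{\Gamma(U_\tau)(x)}\le\sqrt{d/\tau}\;\Sigma\le6\sqrt{\tau d}/\tau_0 .
\end{equation}

Sum \eqref{eq:small} over dyadic $\tau\le\tau_0$ and \eqref{eq:large} over dyadic $\tau>\tau_0$. The series of gradients converges locally uniformly in $\inte K$, so \eqref{eq:blocks} may be differentiated term by term. We obtain $\sqrt{\Gamma(u)(x)}\le Cd/\sqrt{\tau_0}$, that is, $\ip v{\nabla^2h(x)v}\le Cd^3/\delta(x)$ for all $|v|=r$. \hfill$\square$

\section{Proof of Theorem \ref{thm:KE}}\label{app:main}

The drift bound follows from \eqref{eq:KEW} and $\nabla^2\psi\preceq R^2I$. By \textbf{Lemma \ref{lem:KE}},
\[
\delta\,|\nabla(f\circ\nabla h)|\le\frac{Cd^3}{r^2}\,|\nabla f|\circ\nabla h .
\]
\textbf{Lemma \ref{lem:iso}} applied to $f\circ\nabla h$ then gives $\CC(\nu)\le A:=Cd^3DR/r^2$, and Cheeger's inequality gives the gap.

For \textbf{Algorithm \ref{alg}} we use the conductance method \cite{LS}. Let $\mathsf P$ be its kernel without the factor $\frac12$. The logarithm of the Metropolis ratio is
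\[
W(y)-W(y')+\tfrac12\ip{y'-y}{\nabla W(y)+\nabla W(y')}+\tfrac\beta4\big(|\nabla W(y)|^2-|\nabla W(y')|^2\big),
\]
which is at least $-2B|y'-y|-\beta B^2/4$. So, from any point, the rejection probability is at most
\[
2B\big(\beta B+\sqrt{2\beta d}\big)+\beta B^2/4<0.1 .
\]
If $|y-\tilde y|\le\sqrt\beta$, the two proposal means differ by at most $\sqrt\beta+2\beta B\le1.07\sqrt\beta$. By Pinsker's inequality the proposals are within $0.4$ in total variation, so $\TV(\mathsf P(y,\cdot),\mathsf P(\tilde y,\cdot))\le0.6$.

Let $S$ be a Borel set with $\nu(S)\le\frac12$. Put
\[
S_1=\{y\in S:\mathsf P(y,S^c)<0.2\},\qquad S_2=\{y\notin S:\mathsf P(y,S)<0.2\},
\]
and let $S_3$ be the rest of $\R^d$. The sets $S_1$ and $S_2$ are at distance at least $\sqrt\beta$. By reversibility, $\int_S\mathsf P(y,S^c)\,\dd\nu\ge\nu(S_3)/10$.

If $\nu(S_1)$ or $\nu(S_2)$ is less than $\nu(S)/2$, then $\nu(S_3)\ge\nu(S)/2$. Otherwise, the test function $\min\{1,\mathrm{dist}(\cdot,S_1)/\sqrt\beta\}$ gives $\nu(S_3)\ge\sqrt\beta\,\nu(S)/(2A)$. Since $\sqrt\beta\le A$, the conductance is at least $\sqrt\beta/(20A)$ in both cases.

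The lazy chain is a positive operator, and it has spectral gap at least $c\beta/A^2$ by \cite{LaS}. Hence $\TV(x^T,\mu)\le\sqrt M\,e^{-cT\beta/A^2}$, and substituting $A$ and $\beta$ gives the bound on $T$. Finally, $V$ has oscillation at most $2GR$, so the uniform distribution is $e^{2GR}$-warm. \hfill$\square$

\end{document}
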